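# Bellman Complete MDPs Are Hard to Learn Alone and Easy to Learn Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of multitask representation learning (MRL) in reinforcement learning often rest on Bellman completeness, and they measure the benefit of sharing in samples. We show that sharing can also decide whether efficient learning is possible. First, under the standard Learning With Errors assumption, no polynomial-time algorithm learns a single linear Bellman complete MDP. This holds with known features, a known reward, zero inherent Bellman error and polynomially many actions. It answers an open question in the negative, and shows that the polynomial dependence of recent algorithms on a coefficient bound is necessary. Second, suppose that tasks with common dynamics have diverse rewards over a Bellman complete representation. Then all of them can be solved with polynomially many episodes and calls to an online regression oracle. The representation may be unknown and non-linear, and no eluder dimension or coverage condition is needed. Finally, we exhibit six tasks that are solved jointly in polynomial time, although none of them can be solved in polynomial time on its own.

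## 1 Introduction

In multitask representation learning, an agent trains one feature extractor on several tasks and puts a linear head on it for each task. Hu et al. (2021) analyzed this scheme in MDPs with linear representations. Lu et al. (2025) considered non-linear classes of bounded eluder dimension, and asked whether MRL has a benefit that separate training cannot match. Both works assume that the value class is nearly closed under Bellman backups. Both leave optimization to oracles, and the gains they obtain are polynomial factors in regret.

The computational side of this assumption has been unsettled even for one task with known features. Mhammedi et al. (2026) ask whether linear Bellman complete MDPs can be learned in polynomial time. Fan (2026) gives an algorithm whose cost is also polynomial in a *coefficient bound* $B$. Such a bound says that the features come in well-scaled coordinates. Completeness does not imply it, and $B$ can be exponential in the bit length of the features.

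We prove that a single task must pay a power of $B$, and that diverse tasks need not. Finding good coordinates is a representation learning problem. It can be intractable for each task and easy for the group.

### 1.1 Our Contribution

**Hardness of a Single Task:** Under Learning With Errors (LWE), no algorithm learns linear Bellman complete MDPs in time $\mathrm{poly}(d,H,A)\cdot B^{1/50}$ (Theorem 1). Here $d$ is the dimension, $H$ the horizon and $A$ the number of actions.

**An Efficient Multitask Algorithm:** With diverse rewards, an unknown Bellman complete representation from an arbitrary class can be learned and used for exploration through online regression alone (Theorem 2). For linear classes the running time is polynomial in $\log B$.

**An Indispensable Benefit:** There are six tasks for which joint learning is faster than separate learning by more than any polynomial (Theorem 3).

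**Technical Contribution:** We construct two computationally indistinguishable laws on small polytopes. Their mean support functions differ *exactly* by that of a pointed polytope minus that of a flat one (Lemma 1). This lets a hard instance satisfy completeness for every linear function, with no error.

## 2 Related Work

Linear Bellman completeness is statistically tractable through global optimism, which requires non-convex optimization (Zanette et al., 2020). Golowich and Moitra (2024) gave an efficient algorithm for constantly many actions and bounded coefficients. Fan (2026) removed the restriction on actions. Wu et al. (2025) argued that bounded coefficients are a restrictive assumption. They and Mhammedi et al. (2026) avoided it when transitions are deterministic. Theorem 1 shows that this cannot be extended to stochastic transitions.

Computational lower bounds were known when only the optimal value functions are linear (Kane et al., 2022), and for block MDPs (Golowich et al., 2024). Our construction borrows a geometrically shrinking signal from Weisz et al. (2021). It hides a direction among parallel hyperplanes as in Bruna et al. (2021), and turns LWE samples into Gaussian ones as in Gupte et al. (2022).

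If the complete representation is unknown, one task can require exponentially many samples (Chen et al., 2022). Task diversity is a standard condition in supervised MRL (Du et al., 2021; Tripuraneni et al., 2020). Xu et al. (2024) used a different diversity condition to make myopic exploration sample efficient.

Our planner builds on policy search by dynamic programming (Bagnell et al., 2003) and on the linearity of the Q-functions of greedy policies (Golowich and Moitra, 2024). Like Fan (2026), it combines policy search with linear exploration rewards. It reads only mean feature vectors, which allows it to run on features that are still being learned.

These works leave three questions, which Sections 4 to 6 answer in turn.

- Does completeness alone make one task tractable?
- Under what condition can several tasks efficiently exploit an unknown non-linear representation?
- Can joint training succeed where every efficient single-task method fails?

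## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

The *support function* of a finite list $K$ of points is $\mathsf S_K(\theta)=\max_{v\in K}\langle v,\theta\rangle$. Its *radius* is the largest norm of a point. The list $K+K'$ consists of all pairwise sums, so $\mathsf S_{K+K'}=\mathsf S_K+\mathsf S_{K'}$. For a measure $\nu$ on lists, put $\mathsf S[\nu]=\int \mathsf S_K\,d\nu(K)$.

### 3.2 Bellman Complete MDP

We consider episodic MDPs with $H$ levels, $A$ actions and rewards in $[-1,1]$. A policy is $\epsilon$-optimal if its expected return is within $\epsilon$ of the best. Features $\psi_h(s,a)\in\mathbb R^d$ have norm at most one, and mean rewards are linear in them.

**Definition 1 (Bellman completeness).** *The features $\psi$ are Bellman complete if, for all $h<H$ and $\theta\in\mathbb R^d$, the function*
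$$(s,a)\mapsto\mathbb E\Big[\max_{a'}\langle\psi_{h+1}(s_{h+1},a'),\theta\rangle\;\Big|\;s_h=s,\ a_h=a\Big]$$
*is linear in $\psi_h(s,a)$.*

**Definition 2 (Coefficient bound).** *The features have coefficient bound $B$ if every function $f$ that is linear in $\psi_h$ has a coefficient vector of norm at most $B\|f\|_\infty$.*

The learner starts each episode from the initial distribution. When features are known, it sees those of all actions at each visited state. Its running time includes the time to execute its output policy once. As is usual in work on continuous LWE, we suppress the rounding of real numbers to polynomially many bits.

## 4 Main Results for a Single Task

### 4.1 Assumptions

An *LWE sample* with secret $\mathsf s\in\{0,1\}^n$ and noise $\beta$ is a pair $(\mathsf a,\ \langle\mathsf a,\mathsf s\rangle+\beta Z\bmod 1)$. Here $\mathsf a$ is uniform on $[0,1)^n$ and $Z\sim\mathcal N(0,1)$.

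**Assumption 1.1 (LWE).** *For every constant $c>0$, polynomial-size circuits have negligible advantage in distinguishing LWE samples with a uniform secret and noise $n^{-c}$ from uniform samples.*

This form follows from the usual LWE assumption with polynomial modulus (Micciancio, 2018; Gupte et al., 2022).

### 4.2 Construction Details

Fix a large constant $q$, and let $n\to\infty$. Set
$$\tau=n^{-q},\qquad \eta=\tau^2,\qquad m=n^7,\qquad N=m^2n.$$
A *key* consists of a set $G\subset[N]$ of size $N/m$ and a secret $\mathsf s\in\{0,1\}^n$. It defines
$$f=\mathsf s/(2n),\qquad F=\mathbf 1_G\otimes(1,f)\in\mathbb R^N\otimes\mathbb R^{1+n}.$$
We call $\langle v,F\rangle$ the *height* of a point $v$.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following holds for $q\ge C_0$ and large $n$. There is $\alpha\in[n^{-6},1]$ and, for each key, there are laws $\nu_0,\nu_1,\nu_{\rm up},\nu_{\rm flat}$ on lists of length at most $n^{C_0}$ and radius at most $\eta^{-3}$, with these properties.*

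*(a) $\mathsf S[\nu_1]-\mathsf S[\nu_0]=\alpha\,(\mathsf S[\nu_{\rm up}]-\mathsf S[\nu_{\rm flat}])$ at every $\theta$.*

*(b) Heights lie in $[-\eta,\eta]$ under $\nu_{\rm flat}$ and in $[-\eta,1+\eta]$ under $\nu_{\rm up}$. Also $\mathsf S[\nu_{\rm up}](F)\ge1-\eta$.*

*(c) A list from $\nu_0$ or $\nu_1$ comes with $m$ slots, which carry independent uniform indices in $[N]$. Each position in the list is attached to two fixed distinct slots. Its height lies in $[0,4]$, and is zero unless one of the two indices is in $G$. Also $\mathsf S[\nu_0](F)\ge1/2$.*

*(d) A polynomial-size sampler, given $G$, a bit $b$ and $m$ LWE samples with noise $\eta^4$, draws from $\nu_b$ up to any prescribed inverse-polynomial total variation. Given uniform samples instead, it draws from a law $\nu_\varnothing$ that depends on neither $G$ nor $b$ and has independent uniform indices.*

**States.** Draw independent uniform keys $F_0,\dots,F_R$, with sets $G_0,\dots,G_R$, where $R=\lfloor\log_2\tau^{-1/2}\rfloor$. Put
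$$c_g=2^{-g}/8,\qquad W_0=1/4,\qquad W_g=W_{g-1}+4c_g+2\tau .$$
Then $W_R\le1-\tau$. An episode has $R$ rounds of $N$ steps, followed by one final level.

For step $l$ of round $g$, let $\mathcal Z_{g,l}$ be the set of vectors $(1,y^-,y)$ with
$$\langle y^-,F_{g-1}\rangle\in[-\tau,W_{g-1}],\quad \langle y,F_g\rangle\in\tfrac lN[-\tau,W_g],\quad \|y^-\|\le\tau^{-8},\quad\|y\|\le\tfrac lN\tau^{-8}.$$
A state is a list of $A=n^{3C_0}$ points of $\mathcal Z_{g,l}$, with repetitions allowed. An action selects one point. Its feature is that point multiplied by $\tau^8/2$.

**Transitions.** Suppose that $(1,y^-,y)$ was selected. If this ends a round, replace it by $(1,y,0)$. Let $g$ be the round of the next step, and put
$$w=\tau+\langle y^-,F_{g-1}\rangle\in[0,1].$$
Draw a list $K$ from the laws of the key $F_g$, with independent $K_\bullet\sim\nu_\bullet$, as follows.

- *Quiet case, $w\le\alpha c_g$.* Draw $b\sim\mathrm{Ber}(w/(\alpha c_g))$. With probability $1-\tau$, let $K=c_gK_b$. With probability $\tau$, let $K=c_gK_b+\tau^{-1}K_{\rm flat}$.
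- *Loud case, $w>\alpha c_g$.* Let $K=c_gK_0+wK_{\rm up}+(1-w)K_{\rm flat}$.

The next state lists the points $(1,y^-,y+v/N)$ for $v\in K$. The initial state is generated in this way from $(1,0,0)$ with $g=1$.

After round $R$, the final state is a *success* with probability $\tau+\langle y,F_R\rangle$, where $y$ is the last selected sum. Otherwise it is a *failure*. These two states have features $e_1$ and $e_2$. Success pays one, and all other rewards are zero. We call this MDP a *lock*.

### 4.3 Lower Bound

**Theorem 1.** *There is an absolute constant $C$ such that, for every $q\ge C$ and large $n$, each lock is Bellman complete, has $d,H,A\le n^C$ and $B\le n^{11q}$, and has optimal value at least $1/32$. Under Assumption 1.1, every learner with running time $n^{q/4}$ outputs a policy of expected value $o(1)$ on a random lock.*

*Consequently, no algorithm finds a $1/100$-optimal policy with probability $1/2$ in every linear Bellman complete MDP in time $\mathrm{poly}(d,H,A)\cdot B^{1/50}$.*

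The last statement follows by taking $q$ large, because $11/50<1/4$. In particular, time $\mathrm{poly}(d,H,A,\log B)$ is impossible. Appendix A contains the proofs.

### 4.4 Mechanism Behind the Hardness

Completeness constrains only the *mean* support function of the next state. By Lemma 1(a), this mean is the same affine function of $w$ in the quiet and loud cases. An agent that knows the keys can therefore carry its height from round to round.

An agent without the keys sees lists that look independent of them. Its height is of order $c_g/m$, which halves in each round, so it stays in the quiet case.

To an efficient observer, the two cases differ in how the flat part arrives. In the quiet case it arrives rarely and at a large scale. This hardly affects the height, but it makes $B$ large.

## 5 Main Results for Multiple Tasks

### 5.1 Assumptions

There are $M$ tasks with common states, transitions and initial distribution. Task $i$ has mean rewards $r^{(i)}_h$. In each episode the learner picks one task and observes only that task's rewards, which may be noisy.

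**Assumption 2.1 (Shared Representation).** *There is an unknown Bellman complete $\phi^\star\in\Phi$, with values in $\mathbb R^k$, in which every $r_h^{(i)}$ is linear.*

The other members of $\Phi$ need not be complete.

**Assumption 2.2 (Task Diversity).** *For a known $D\ge1$, every function $f$ that is linear in $\phi_h^\star$ equals $\sum_i\lambda_ir_h^{(i)}$ for some $\lambda$ with $\|\lambda\|\le D\|f\|_\infty$.*

This is a basis-free form of the usual condition that the heads span $\mathbb R^k$ and are well conditioned.

**Assumption 2.3 (Online Regression).** *For each $(h,i)$, an oracle maintains a predictor $\hat r$ of $r_h^{(i)}$ with values in $[-1,1]$. On any $T$ adaptively chosen examples,*
$$\mathbb E\sum_{t\le T}\big(\hat r_t(s_t,a_t)-r_h^{(i)}(s_t,a_t)\big)^2\le\mathsf C\log(eT).$$

This is the type of oracle used by Foster and Rakhlin (2020). For bounded features and heads, exponential weights on a cover has error $\tilde O(k+\log\mathcal N(\Phi,1/T))$, where $\mathcal N$ is the sup-norm covering number. This includes neural networks with bounded weights.

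If $\phi^\star$ is an unknown linear image of known features $\psi$, the Vovk–Azoury–Warmuth forecaster has error $O(d\log(BT))$ and runs in polynomial time (Cesa-Bianchi and Lugosi, 2006).

### 5.2 Algorithm Details

We use the rewards themselves as coordinates:
$$\phi_h=(r_h^{(1)},\dots,r_h^{(M)})/\sqrt M .$$
These features are Bellman complete and have coefficient bound $B_0=D\sqrt M$.

A *rule* draws a random vector $\Theta$ and plays $\arg\max_a\langle\phi_h(s,a),\Theta\rangle$. Our policies consist of one rule per level. A *query* of a policy $\pi$ returns estimates $\hat m_h^\pi$, of norm at most one, of all the means $m_h^\pi=\mathbb E^\pi\phi_h(s_h,a_h)$. Lemma 5 implements queries to accuracy $\gamma^2$ without knowing $\phi$. Here $\gamma$ is a small parameter.

The algorithm keeps lists of policies $\Pi_1,\dots,\Pi_H$, initially empty, together with their recorded estimates. The list $\Pi_0$ holds one arbitrary policy. Let $J=O(M\log(M/\gamma))$ be the largest integer with $2^J\le(1+J/\gamma^4)^M$. Define
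$$\Lambda_h=\gamma^4I+\sum_{\pi\in\Pi_h}\hat m_h^\pi(\hat m_h^\pi)^\top,\qquad \Omega_h=\frac{\Lambda_h}{16M^2J\gamma^2}+\frac I{4H^2B_0^2}.$$

The *soft rule* with parameter $\theta$ draws $\Theta=U\theta+u_h$, where $U$ is uniform on $[0,1]$ and $u_h\sim\mathcal N(0,\gamma^2\Lambda_h^{-1})$.

A *bonus* is a linear reward whose coefficient vector is a column of $\pm H\sqrt{2M}\,\Omega_h^{-1/2}$ at one level $h$, and zero at the other levels.

> **Algorithm 1.** Whenever a query returns $\|\hat m_h^\pi\|_{\Lambda_h^{-1}}>1$ for some $h$, add $\pi$ to $\Pi_h$ and restart from step 1.
>
> 1. For each $h$, each $\pi\in\Pi_{h-1}$ and each column $v$ of $\pm\Lambda_h^{-1/2}$, query $\pi$ with its level-$h$ rule replaced by $\Theta\sim\mathcal N(v,I/M)$.
> 2. For each task $i$ and bonus $b$, let $\rho_h=\sqrt Me_i+b_h$. Build a policy $\pi^{i,b}$ for $h=H,\dots,1$ as follows, and then query it.
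>    - For each $\pi\in\Pi_h$, query the policy that follows $\pi$ through level $h$ and $\pi^{i,b}$ afterwards. From the answer, set $y^\pi=\sum_{g\ge h}\langle\hat m_g,\rho_g\rangle$.
>    - Give $\pi^{i,b}$ the soft rule with parameter $\hat\theta_h=\Lambda_h^{-1}\sum_{\pi\in\Pi_h}\hat m_h^\pi y^\pi$ at level $h$.
> 3. For each $i$, select the $\pi^{i,b}$ with the largest estimated value in task $i$. Return its implementation from Lemma 5.

### 5.3 Complexity Bound

**Theorem 2.** *Under Assumptions 2.1 to 2.3, Algorithm 1 with a suitable $\gamma$ returns an $\epsilon$-optimal policy for every task with probability at least $0.9$. The numbers of episodes, oracle calls and arithmetic operations are polynomial in $M,H,A,D,\mathsf C$ and $1/\epsilon$.*

Appendix B contains the proof.

**Remark.** For one task with known features, we may add the $d$ coordinates of $\psi$ as artificial tasks. Then $D\le\max(1,B)$, and we recover a running time polynomial in $B$, as in Fan (2026). Together with Theorem 1, this shows that the single-task dependence on $B$ is $B^{\Theta(1)}$. Real tasks can have $D$ far smaller than $B$.

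## 6 Knowledge Transfer Ability

Any target task whose reward is linear in $\phi^\star$ can be added to a diverse set of source tasks without increasing $D$. Theorem 2 is therefore also a transfer guarantee for MDPs. It needs continued access to the source tasks, but no assumption that earlier data cover the target. The next result shows that such transfer can be necessary for every task in a set at once.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $q\ge C$ and large $n$, there is a distribution over sets of six tasks with the following properties. The tasks share their dynamics and known Bellman complete features, with $d,H,A,\log B\le n^C$.*

1. *Algorithm 1 finds $1/100$-optimal policies for all six tasks in time $n^C$, with probability at least $0.9$.*
2. *Under Assumption 1.1, a learner that interacts with only one of the tasks and runs in time $n^{q/4}$ finds a $1/100$-optimal policy for it with probability $o(1)$.*

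Since $q$ is arbitrary and $C$ is fixed, the gap exceeds every polynomial. Appendix C contains the proof.

## 7 Conclusion

Linear Bellman completeness does not make a single task computationally tractable. Diverse tasks restore tractability because their rewards supply well-scaled coordinates, even when the representation is unknown and non-linear.

The lower bound is conditional on LWE, and it is superpolynomial rather than exponential. The upper bound assumes exact completeness, common dynamics and diversity at every level, and we have not optimized its exponents. We leave open the case of tasks with different dynamics, and the complexity of a single task with two actions and no coefficient bound.

## Appendix A. Lower Bound Analysis

### A.1 Main Proof

We first derive Theorem 1 from Lemma 1.

**The lock is well defined.** By Lemma 1(b) and (c), the heights in $K$ lie in $[-\tau,4c_g+\tau]$ in the quiet case. In the loud case they lie in $[-\eta,4c_g+w+\eta]$. Since $w\le W_{g-1}+\tau$, both intervals lie in $[-\tau,W_g]$. The radius of $K$ is at most $\tau^{-8}$. Hence every next state is a valid state.

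**Completeness.** In the quiet case,
$$\mathbb E\,\mathsf S_K=c_g\mathsf S[\nu_0]+\frac w\alpha\big(\mathsf S[\nu_1]-\mathsf S[\nu_0]\big)+\mathsf S[\nu_{\rm flat}].$$
By Lemma 1(a), in both cases we therefore have
$$\mathbb E\,\mathsf S_K=c_g\mathsf S[\nu_0]+w\,\mathsf S[\nu_{\rm up}]+(1-w)\,\mathsf S[\nu_{\rm flat}].\tag{1}$$
Up to normalization, the backup of $\theta=(\theta_1,\theta_2,\theta_3)$ is
$$\theta_1+\langle y^-,\theta_2\rangle+\langle y,\theta_3\rangle+N^{-1}\,\mathbb E\,\mathsf S_K(\theta_3).\tag{2}$$
The last term is affine in $w$. Both $w$ and the replacement at the end of a round are linear in the feature. So (2) is linear in the feature. The last transition has linear probabilities, so completeness holds there too.

**Sizes.** We have $d=1+2N(n+1)$ and $H=RN+1\le n^{16}$. The set $\mathcal Z_{g,l}$ contains every $(1,y^-,y)$ with $\|(y^-,y)\|\le\tau^2$. A linear function bounded by one on this set has coefficient norm at most $2\tau^{-2}$. After normalization, $B\le4\tau^{-10}\le n^{11q}$.

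**Optimal value.** Always select a highest point. Let $y_g$ be the sum at the end of round $g$, with $y_0=0$. By (1) and Lemma 1,
$$\mathbb E\langle y_g,F_g\rangle\ge c_g/2+\mathbb Ew-2\eta\ge c_g/2+\mathbb E\langle y_{g-1},F_{g-1}\rangle .$$
So this policy has value at least $c_1/2=1/32$.

**Efficient learners stay quiet.** Take any polynomial-time learner that plays at most $T=n^{q/4}$ episodes. Count one final episode of its output policy among them. We show that it sees a success with probability $o(1)$.

Define environments $\mathcal H_0,\dots,\mathcal H_R$, in all of which the final state is a failure. In $\mathcal H_j$:

- rounds $g\le j$ always use $K=c_gK_b$ with $b\sim\mathrm{Ber}(\min\{1,w/(\alpha c_g)\})$;
- rounds $g>j$ use $K=c_gK_\varnothing$.

In one round of one episode, the selected points are attached to $2N$ slots in total. Let $\mathcal E$ be the event that, in some episode and some round $g$, more than $4N/m$ of these slots have their index in $G_g$.

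In $\mathcal H_0$, the transcript is independent of the keys. Fix an episode and a round. Let $n_i$ count the attached slots with index $i$, so that $\sum_in_i=2N$. The round has $Nm$ slots altogether, with independent uniform indices. Hence $\max_in_i\le2m$ except with negligible probability.

Condition on such a transcript. Then $\sum_{i\in G_g}n_i$ is a sum of values in $[0,2m]$ sampled without replacement, with mean $2N/m=2mn$. Chernoff's bound applies to such sums (Hoeffding, 1963). The sum exceeds $4N/m$ with probability at most $e^{-n/3}$. By a union bound, $\mathcal E$ has negligible probability in $\mathcal H_0$.

In $\mathcal H_j$, the secret of key $j$ is used only to draw the lists of round $j$. The bits $b$ of that round depend on key $j-1$, and later rounds ignore $w$. So a distinguisher can draw all the sets $G_g$ and all the other secrets itself. It feeds its samples to the sampler of Lemma 1(d) for round $j$, runs the learner, and reports whether $\mathcal E$ occurred.

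LWE samples produce $\mathcal H_j$, and uniform samples produce $\mathcal H_{j-1}$, each up to total variation $1/n$. Since $R=O(\log n)$, Assumption 1.1 gives $\mathbb P_{\mathcal H_R}(\mathcal E)=o(1)$.

Until $\mathcal E$ occurs in $\mathcal H_R$, Lemma 1(c) gives
$$\tau+\langle y_g,F_g\rangle\le\tau+16c_g/m\le\alpha c_g/2 .$$
Here we used $c_g\ge\sqrt\tau/8$, $m=n^7$ and $\alpha\ge n^{-6}$. So round $g+1$ is quiet. Round 1 is quiet because $w=\tau$. At the end of round $R$, the success probability of the lock would be at most $c_R\le\sqrt\tau$.

We can therefore couple the lock with $\mathcal H_R$ until $\mathcal E$ occurs, a flat part arrives, or a success occurs. The probability of a success in the lock is at most
$$\mathbb P_{\mathcal H_R}(\mathcal E)+T(H\tau+\sqrt\tau)=o(1).$$
This proves Theorem 1. ∎

### A.2 Detailed Lemma Proof

Lemma 2 writes a peaked function as a signed mixture of absolute values. Lemma 3 realizes that signed mixture with LWE samples. We then build the lists. Throughout, $\beta=\eta^4$, and $C_j$ denotes a constant that depends only on $j$.

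**Lemma 2.** *There are probability measures $\mu_0,\mu_1$ on $\mathbb R$ and a number $1\le L=O(n^3\sqrt{\log n})$ such that $\sigma=L(\mu_1-\mu_0)$ has the following properties.*

*(a) For $1\le j\le n$, we have $\int e^j\,d\sigma(e)=0$ and $\int|e|^j\,d|\sigma|(e)\le C_jn^{3-3j}$.*

*(b) Let $X,X_1,\dots,X_n$ be i.i.d. centered Gaussians. Let $W$ be independent of them, with density $w\exp(-w)$ on $(0,\infty)$. Then*
$$\mathbb E\int|X-e|\,d\sigma(e)=2\,\mathbb E\Big(1-\frac{n^3}W\max_i|X_i|\Big)_+ .$$

*Proof.* Let $\varphi$ be the standard Gaussian density, and let $Z\sim\mathcal N(0,1)$. Put
$$\kappa(v)=\mathbb E\cos(v/Z)=\int \exp(\mathrm iv\xi)\,\xi^{-2}\varphi(1/\xi)\,d\xi .$$
Its distributional second derivative is
$$\sigma_1=-\sqrt{2\pi}\,\delta_0+\Big(\int \exp(\mathrm iv\xi)\big(\varphi(0)-\varphi(1/\xi)\big)\,d\xi\Big)dv .$$
The function $\varphi(0)-\varphi(1/\xi)$ is smooth, and it and all its derivatives are integrable. So the density above is bounded and decays faster than every power. Thus all absolute moments of $\sigma_1$ are finite.

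The Fourier transform of $\sigma_1$ is $-2\pi\varphi(1/\xi)$, which vanishes to every order at zero. So all moments of $\sigma_1$ vanish, including its total mass. Moreover $\int|v-e|\,d\sigma_1(e)=2\kappa(v)$. Indeed, the two sides have the same second derivative and tend to zero at $\pm\infty$.

Let $\lambda=n^3\max_{i\le n}|Z_i|$ for independent standard Gaussians $Z_i$. Let $\sigma_\lambda$ be $\lambda$ times the image of $\sigma_1$ under $e\mapsto e/\lambda$, and put $\sigma=\mathbb E\sigma_\lambda$. This measure has mass zero, total variation $O(\mathbb E\lambda)$, and an atom of mass $-\sqrt{2\pi}\,\mathbb E\lambda$. Its Jordan decomposition gives $L$, $\mu_0$ and $\mu_1$.

We have $\int|e|^jd|\sigma|\le C_j\mathbb E\lambda^{1-j}$. For $j\le n$ we also have $\mathbb P(\max_i|Z_i|\le x)\le x^j$. These bounds and Fubini's theorem give (a).

By scaling, $\int|v-e|\,d\sigma(e)=2\mathbb E\cos(\lambda v/Z)$. If $X$ has standard deviation $r$, then $X/Z$ is Cauchy with scale $r$. Therefore
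$$\mathbb E\cos(\lambda X/Z)=\mathbb E\exp(-\lambda r)=\mathbb E\exp\big(-n^3\max_i|X_i|\big).$$
Finally, $\exp(-v)=\mathbb E(1-v/W)_+$ for $v\ge0$. This gives (b). ∎

Fix a $C^\infty$ probability density supported in $[1,2]$. For $b\in\{0,1\}$, define a law $Q_b$ on pairs $(\omega,t)$ as follows.

1. Draw $\omega\sim\mathcal N(0,I_n)$, and put $t_0=\langle\omega,f\rangle+\beta Z$.
2. Draw $e\sim\mu_b$. Draw a spacing $\delta$ such that $n^2\delta$ has the fixed density.
3. Draw $t$ uniformly from the $2n^2$ points of $t_0+e+\delta\mathbb Z$ in $[-n^2\delta,n^2\delta)$. If $|t|\ge1$, reset $t$ to zero.

Let $\Sigma$ be the signed law of $(\omega,t_0+e)$ when $e$ is integrated against $\sigma$.

**Lemma 3.** *(a) The integral of $(1+|t|)(1+\|\omega\|)$ against $\big|Q_1-Q_0-\Sigma/(2n^2L)\big|$ is negligible, uniformly in the secret.*

*(b) A polynomial-size sampler turns $b$ and one LWE sample into a draw from $Q_b$, up to any prescribed inverse-polynomial total variation. On a uniform sample, its output law does not depend on $b$.*

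*Proof.* (a) The variable $t_0$ is a centered Gaussian with variance $O(1/n)$. So the event $|t_0|>1/4$ contributes a negligible amount. Condition on $(\omega,t_0)$ with $|t_0|\le1/4$.

The window in step 3 contains $(-1,1)$. Hence the two laws of $t$ differ by the restriction to $(-1,1)$ of
$$\frac1{2n^2L}\sum_{i\in\mathbb Z}\sigma*\mathrm{Law}(t_0+i\delta),$$
plus an atom at zero that makes the total mass zero.

For $i\ne0$, the $j$-th derivative of the density of $i\delta$ has $L^1$ norm $C_j(n^2/|i|)^j$. Expand this density by Taylor's theorem. By Lemma 2(a), the terms of order below $j$ vanish against $\sigma$. So the $i$-th convolution has total variation at most $C_jn^{3-j}|i|^{-j}$. Since $j$ is an arbitrary constant, the sum over $i\ne0$ is negligible.

The term $i=0$ is the conditional law under $\Sigma$. Its part outside $(-1,1)$, weighted by $1+|t|$, is negligible by Lemma 2(a) and Markov's inequality. Since $\sigma$ has mass zero, the atom is negligible too.

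(b) Given a sample $(\mathsf a,\mathsf b)$, draw $\delta$ and put $r=1/(2n\delta)\ge n/4$. Draw $x$ from $\mathcal N(0,r^2I)$ conditioned on $x\equiv\mathsf a\pmod 1$. This can be done one coordinate at a time. Put $\omega=x/r$.

A Gaussian of this width is negligibly far from uniform modulo one. So, given $\delta$, the law of $\omega$ is negligibly far from $\mathcal N(0,I_n)$. For an LWE sample,
$$\delta\mathsf b\equiv\langle\omega,f\rangle+\delta\beta Z\pmod\delta .$$
Add $e\sim\mu_b$ and an independent Gaussian of variance $\beta^2(1-\delta^2)$. The result is $t_0+e$ modulo $\delta$, which is all that step 3 uses. For a uniform sample, this residue is uniform whatever $e$ is.

The law $\mu_b$ depends only on $n$, and it puts negligible mass outside $[-1,1]$. Because of the added Gaussian, rounding $e$ to a fine inverse-polynomial grid changes the output law by an inverse-polynomial amount. So a table of polynomial size suffices to sample $e$. ∎

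*Proof of Lemma 1.*

**Step 1: the laws $\nu_0$ and $\nu_1$.** Draw indices $I_1,\dots,I_m$ uniformly from $[N]$. Call slot $j$ *good* if $I_j\in G$. Draw the pairs $(\omega_j,t_j)$ independently from $Q_0$, with one exception: under $\nu_1$, if exactly one slot is good, that slot uses $Q_1$.

Let $\bar\omega=\omega$ if $\|\omega\|\le2\sqrt n$, and $\bar\omega=0$ otherwise. Put $v_{j,\pm}=e_{I_j}\otimes(1,\pm\bar\omega_j)$. For all $j\ne l$ and all signs $\varepsilon,\varepsilon'$, the list $K$ contains the three points
$$v_{j,\varepsilon}+v_{l,\varepsilon'},\qquad v_{j,\varepsilon}+v_{l,\varepsilon'}+\frac{1\mp t_j}2\,(v_{j,\pm}-v_{l,\varepsilon'}).$$
They are attached to slots $j$ and $l$. Each is a non-negative combination, of total weight two, of the vectors of these slots.

Since $|\langle\bar\omega_j,f\rangle|\le1$, the heights of $v_{j,\pm}$ lie in $[0,2]$. They vanish unless slot $j$ is good, and then one of them is at least one. Some slot is good with probability greater than $1/2$. This proves (c). Lemma 3(b) proves (d).

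**Step 2: the support function.** Let $(\theta_{i,0},\vartheta_i)$ be block $i$ of $\theta$. Define
$$x_j=\langle\bar\omega_j,\vartheta_{I_j}\rangle,\quad T_j=\theta_{I_j,0}+|x_j|,\quad Y_j=\max_{l\ne j}T_l,\quad z_j=\theta_{I_j,0}-Y_j,$$
$$\Gamma_t(x,z)=\max\{0,\ (1-t)(z+x),\ (1+t)(z-x)\}.$$
Maximizing first over $l$ and the signs gives $\mathsf S_K=\max_j[T_j+Y_j+\frac12\Gamma_{t_j}(x_j,z_j)]$.

The term $\Gamma_{t_j}$ vanishes unless $T_j>Y_j$. At most one slot satisfies this inequality, and that slot also maximizes $T_j+Y_j$. Hence
$$\mathsf S_K=\max_j(T_j+Y_j)+\frac12\sum_j\Gamma_{t_j}(x_j,z_j).$$

The laws $Q_0$ and $Q_1$ have the same $\omega$-marginal. So only the term of the unique good slot differs in mean between $\nu_0$ and $\nu_1$:
$$\mathsf S[\nu_1]-\mathsf S[\nu_0]=\frac p2\,\mathbb E\int\Gamma_t\big(\langle\bar\omega,\vartheta_I\rangle,z\big)\,d(Q_1-Q_0)(\omega,t).\tag{3}$$
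Here $p=(1-1/m)^{m-1}>1/3$, the index $I$ is uniform in $G$, and $z=\theta_{I,0}-Y$. The function $Y$ is the support function of the vectors of the other $m-1$ slots, all of which have height zero.

For $|t|\le1$, the difference $\Gamma_t(x,z)-|x-tz_+|$ is affine in $t$:

- if $z>0$, it equals $z-tx$;
- if $z\le0$, it equals $(1-t)(z+x)_++(1+t)(z-x)_+-|x|$.

Extend $\Gamma_t$ to all real $t$ by extending this affine function from its values at $t=\pm1$.

**Step 3: exact bookkeeping of errors.** Say that a function of $\theta$ has *cost* at most $c$ if it equals $\mathsf S[R_+]-\mathsf S[R_-]$ for positive measures $R_\pm$ on lists of length $n^{O(1)}$ with $\int\mathrm{radius}\;d(R_++R_-)\le c$. All exponents $O(1)$ in this proof are absolute.

Such a function also equals $\mathbb E\,\mathsf S_{K_+}-\mathbb E\,\mathsf S_{K_-}$ for random lists $K_\pm$ of radius at most $c$. To see this, draw from $R_\pm$ with probability proportional to the radius, and rescale the list to have radius $\int\mathrm{radius}\;dR_\pm$.

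The function $\Gamma_t(\langle\omega,\vartheta_I\rangle,z)$ is built from linear forms and $Y$ by boundedly many sums, scalings and maxima. We also have the identity
$$\max(g_1-g_2,\ g_3-g_4)=\max(g_1+g_4,\ g_2+g_3)-(g_2+g_4).$$
So this function is a difference of two support functions, and its cost is $O\big((1+|t|)(\sqrt n+\|\omega\|)\big)$.

By Lemma 3(a), replacing $Q_1-Q_0$ by $\Sigma/(2n^2L)$ changes (3) by a function of negligible cost. By Gaussian tail bounds, so does then replacing $\bar\omega$ by $\omega$.

Write $x=\langle\omega,\vartheta_I\rangle$. The measure $\sigma$ annihilates affine functions, so
$$\int\Gamma_t(x,z)\,d\Sigma=\mathbb E\int|x-(t_0+e)z_+|\,d\sigma(e).$$
This is zero if $z\le0$. If $z>0$, apply Lemma 2(b) to the centered Gaussian $X=x/z-t_0$.

Put $\alpha=p/(2n^2L)$, which lies in $[n^{-6},1]$ for large $n$. Up to a function of negligible cost, we obtain
$$\frac{\mathsf S[\nu_1]-\mathsf S[\nu_0]}\alpha=\mathbb E\Big(z-\varrho\max_{i\le n}|x'_i-t'_iz|\Big)_+ .\tag{4}$$
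Here $\varrho=n^3/W$, $x'_i=\langle\omega'_i,\vartheta_I\rangle$ and $t'_i=\langle\omega'_i,f\rangle+\beta Z'_i$, with independent standard Gaussians $\omega'_i$ and $Z'_i$.

**Step 4: the laws $\nu_{\rm up}$ and $\nu_{\rm flat}$.** Put $u=\varrho\max_i|t'_i|$, and define
$$\mathrm{top}=\theta_{I,0}+uY,$$
$$\mathrm{base}=\max_{i\le n,\ \varepsilon=\pm1}\Big[\varepsilon\varrho\,(x'_i-t'_i\theta_{I,0})+(u+1+\varepsilon\varrho t'_i)\,Y\Big].$$
The coefficients of $Y$ are non-negative, so both are support functions of lists of length $O(nm)$. The points of the top have height one. Those of the base have heights $\pm\varrho\beta Z'_i$.

We have $\mathrm{top}-\mathrm{base}=z-\varrho\max_i|x'_i-t'_iz|$. So the integrand in (4) equals
$$\max(\mathrm{top},\mathrm{base})-\mathrm{base}.$$

Let $\mathcal U$ be the event that $W<\eta^2$, or some $\|\omega'_i\|>2\sqrt n$, or some $|Z'_i|>n$. Then $\mathbb P(\mathcal U)\le\eta/2$. The two lists have radius at most
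$$n^{O(1)}\,(1+1/W)\,\big(1+\max_i(\|\omega_i'\|+|Z_i'|)\big).$$
Since $\mathbb E[1/W;\,W<\eta^2]\le\eta^2$, the part of (4) that comes from $\mathcal U$ has cost at most $n^{O(1)}\eta^2$.

Collect this part and the errors of Step 3. Represent their sum by random lists $K_\pm$ of radius at most $n^{O(1)}\eta^2$. For large $q$, their heights are at most $\eta/2$ in absolute value.

Off $\mathcal U$, let $K_{\rm base}$ be the base list, and let $K_{\rm cone}$ be the union of the base and top lists. On $\mathcal U$, let both be $\{0\}$. Define
$$\nu_{\rm up}=\mathrm{Law}(K_{\rm cone}+K_+),\qquad\nu_{\rm flat}=\mathrm{Law}(K_{\rm base}+K_-).$$
Then (a) holds exactly. The base heights are at most $n^4\eta^{-2}\beta\le\eta/2$ in absolute value, which gives (b). All radii are at most $n^{O(1)}\eta^{-2}\le\eta^{-3}$. ∎

## Appendix B. Multitask Algorithm Analysis

### B.1 Main Proof Sketch

Lemmas 4 and 5 show that queries can be answered from learned features. We then show that soft rules solve a softened Bellman equation, whose value is convex in the reward. The loss from softening is itself a linear reward, and it lies in the convex hull of the bonuses. So some bonus compensates for it.

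### B.2 Detailed Proof

Each addition to $\Pi_h$ at least doubles $\det\Lambda_h$, so $|\Pi_h|\le J$. The number of queries is therefore at most some $N_{\rm q}=\mathrm{poly}(M,H,J)$.

Every rule that is used has the form $\Theta=\Theta'+\varsigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $\Theta'$. Moreover $(\mathbb E\|\Theta\|^2)^{1/2}/\varsigma\le\chi$ for some $1\le\chi=\mathrm{poly}(M,H,B_0,1/\gamma)$. This follows from $\gamma^4I\preceq\Lambda_h\preceq(J+1)I$. Both bounds hold whatever the queries return.

Let $\mathsf S_s$ be the support function of the features at state $s$. The selected feature is almost surely $\nabla\mathsf S_s(\Theta)$. By Gaussian integration by parts, its mean is
$$\mathbb E\nabla\mathsf S_s(\Theta)=\mathbb E[\mathsf S_s(\Theta)Z]/\varsigma .\tag{5}$$

**Lemma 4** (cf. Golowich and Moitra, 2024). *For a linear reward, every policy made of such rules has linear Q-functions.*

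*Proof.* Use backward induction. If $Q_{h+1}$ is linear, then by (5) the value at level $h+1$ is a signed mixture of the functions $s\mapsto\mathsf S_s(\theta)$. Each of these has a linear backup. A finite-dimensional space of functions is closed under pointwise integrals, so $Q_h$ is linear. ∎

To answer a query, repeat the following $n_0$ times.

1. Freeze the predictors, form $\hat\phi$ from them, and let $\tilde\pi$ be $\pi$ with $\hat\phi$ in place of $\phi$.
2. Run $\tilde\pi$ once and record $\hat\phi_h(s_h,a_h)$ for every $h$.
3. For each $(h,i)$, run $\tilde\pi$ in task $i$ up to level $h$ and take a uniform action there. Pass this example to oracle $(h,i)$.

Return the averages of the records. The *implementation* of $\pi$ is the uniform mixture of its $n_0$ policies $\tilde\pi$.

**Lemma 5.** *For some $n_0=\mathrm{poly}(M,H,A,B_0,\mathsf C,1/\gamma)$, the following holds with probability at least $0.9$. For every query and level, both $\hat m_h^\pi$ and the true mean feature of the implementation are within $\gamma^2$ of $m_h^\pi$.*

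*Proof.* Fix a repetition, and put $\Delta(s)=\max_a\|\hat\phi(s,a)-\phi(s,a)\|$. The true and learned support functions differ by at most $\Delta(s)\|\theta\|$. Apply (5) to both. It follows that the mean true features selected at $s$ by $\tilde\pi$ and by $\pi$ differ by at most $(1+\chi)\Delta(s)$.

For a unit vector $v$, consider the reward $\langle\phi_h,v\rangle$ at level $h$ alone. By Lemma 4, the Q-functions of $\pi$ have coefficient norm at most $B_0$. The performance difference identity gives
$$\|m_h^{\tilde\pi}-m_h^\pi\|\le B_0(1+\chi)\sum_g\mathbb E^{\tilde\pi}\Delta(s_g).$$
So this distance and the conditional bias of the record are both at most $3B_0\chi\sum_g\mathbb E^{\tilde\pi}\Delta(s_g)$.

We have $\Delta(s)^2\le\frac1M\sum_{a,i}(\hat r^{(i)}-r^{(i)})^2(s,a)$. Let $T=N_{\rm q}n_0$. By Assumption 2.3 and Cauchy–Schwarz, the expected sum of the bias bounds over all repetitions is at most
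$$3B_0\chi H\sqrt{TA\,\mathsf C\log(eT)} .$$
For a suitable polynomial $n_0$, Markov's inequality makes this sum at most $n_0\gamma^2/2$ with probability $0.95$.

The remaining error of each estimate is an average of martingale differences, with second moment at most $1/n_0$. By Chebyshev's inequality and a union bound, all these errors are at most $\gamma^2/2$ with probability $0.95$. ∎

*Proof of Theorem 2.* Assume the event of Lemma 5, and take $\gamma\le1/(4HB_0)$. Consider the last pass of the algorithm, in which no restart occurs. Every policy queried in it satisfies
$$\|m_h^\pi\|_{\Lambda_h^{-1}}\le2\quad\text{for all }h.\tag{6}$$
Fix a task $i$, with reward $r$, optimal Q-function $Q^\star$ and optimal value $V^\star$.

**Step 1: soft values.** Define
$$\mathsf V_s(Q)=\mathbb E\Big[\max_a\big(Q(s,a)+\langle\phi_h(s,a),u_h\rangle\big)-\mathsf S_s(u_h)\Big].$$
This functional is monotone, convex and 1-Lipschitz in the sup norm. By these properties and Jensen's inequality, the gap $\mathsf G_s(Q)=\max_aQ(s,a)-\mathsf V_s(Q)$ satisfies
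$$0\le\mathsf G_s(Q)\le\min\{2\|Q\|_\infty,\ \mathbb E\,\mathsf S_s(u_h)\}.\tag{7}$$

If $Q=\langle\phi_h,\theta\rangle$, then
$$\mathsf V_s(Q)=\int_0^1\big\langle\mathbb E\nabla\mathsf S_s(t\theta+u_h),\theta\big\rangle\,dt .$$
This is the mean of $Q(s,\cdot)$ under the soft rule with parameter $\theta$.

For a linear reward $\rho$, define $Q_h^\rho=\langle\phi_h,\rho_h\rangle+\mathbb E\,\mathsf V_{s_{h+1}}(Q_{h+1}^\rho)$, omitting the second term at $h=H$. Put $\mathsf W(\rho)=\mathbb E\,\mathsf V_{s_1}(Q_1^\rho)$. By backward induction, $\mathsf W$ is convex.

**Step 2: the policy $\pi^{i,b}$ nearly attains $\mathsf W(r+b)$.** Every bonus satisfies
$$\|b_h\|\le2H^2B_0\sqrt{2M},\qquad\|b_h\|_{\Lambda_h}\le6HM^{3/2}\sqrt J\gamma .\tag{8}$$
Hence $\sum_h\|\rho_h\|\le\bar R:=4H^2B_0\sqrt M$ for $\rho=r+b$.

By Lemma 4, the Q-function of $\pi^{i,b}$ for $\rho$ has a coefficient vector $\theta_h$ with $\|\theta_h\|\le\bar RB_0$. For $\pi\in\Pi_h$, we have $|y^\pi-\langle\hat m_h^\pi,\theta_h\rangle|\le2\bar RB_0\gamma^2$. The ridge regression formula then gives
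$$\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\gamma^2\bar RB_0+2\sqrt J\bar RB_0\gamma^2\le3\sqrt J\bar RB_0\gamma^2 .$$

By Pinsker's inequality, the soft rules with parameters $\hat\theta_h$ and $\theta_h$ are within total variation $\|\hat\theta_h-\theta_h\|_{\Lambda_h}/(2\gamma)$. So at every state, the value of $\pi^{i,b}$ is within $3\sqrt J\bar R^2B_0\gamma$ of $\mathsf V_s$ applied to its own Q-function. Since $\mathsf V_s$ is 1-Lipschitz, these errors add over the levels. The return of $\pi^{i,b}$ for $\rho$ is thus within $3H\sqrt J\bar R^2B_0\gamma$ of $\mathsf W(\rho)$.

**Step 3: some bonus is optimistic.** The function $\mathsf G_{s}(Q^\star_{h+1})$ is a signed mixture of support functions, and it is bounded by $2H$. So its backup equals $\langle\phi_h,\zeta_h\rangle$ for some $\|\zeta_h\|\le2HB_0$. Put $\zeta_H=0$. The Bellman equation then says that $Q^{r+\zeta}=Q^\star$. Hence
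$$V^\star=\mathsf W(r+\zeta)+\mathbb E\,\mathsf G_{s_1}(Q_1^\star).\tag{9}$$

Let $\pi\in\Pi_{h-1}$, and let $v$ be a column of $\pm\Lambda_h^{-1/2}$. Let $m_h$ be the mean feature of the corresponding query in step 1 of the algorithm. By Jensen's inequality and (6),
$$\mathbb E^\pi\mathsf S_{s_h}(v)\le\mathbb E^\pi\mathsf S_{s_h}(v+Z/\sqrt M)\le\langle m_h,v\rangle+1\le3 .$$
Expand $u_h$ in the columns of $\Lambda_h^{-1/2}$. Support functions are sublinear, so $\mathbb E^\pi\mathsf S_{s_h}(u_h)\le3M\gamma$.

By (7), the last term of (9) is at most $3M\gamma$. Likewise, $0\le\langle m_h^\pi,\zeta_h\rangle\le3M\gamma$ for every $\pi\in\Pi_h$. Therefore
$$\|\zeta_h\|_{\Lambda_h}\le2HB_0\gamma^2+\sqrt J\,(3M\gamma+2HB_0\gamma^2)\le4M\sqrt J\gamma .$$
It follows that $\|\zeta_h\|_{\Omega_h}\le\sqrt2$, and so $\sum_h\|\Omega_h^{1/2}\zeta_h\|_1\le H\sqrt{2M}$. Thus $\zeta$ lies in the convex hull of the bonuses. By (9) and the convexity of $\mathsf W$, some bonus $b$ satisfies $\mathsf W(r+b)\ge V^\star-3M\gamma$.

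**Step 4: the final bound.** By (6) and (8), the policy $\pi^{i,b}$ collects at most $12HM^{3/2}\sqrt J\gamma$ from this bonus. Selecting by estimated values and passing to the implementation loses at most $3H\sqrt M\gamma^2$. So the returned policy is suboptimal by at most
$$3M\gamma+3H\sqrt J\bar R^2B_0\gamma+12HM^{3/2}\sqrt J\gamma+3H\sqrt M\gamma^2 .$$
Since $J$ is logarithmic in $1/\gamma$, this is at most $\epsilon$ for some $\gamma=1/\mathrm{poly}(M,H,D,1/\epsilon)$. ∎

## Appendix C. Transfer Learning Analysis

*Proof of Theorem 3.* Draw two independent locks. Each episode takes place in one of them, chosen by a fair coin. Put their features in separate blocks of coordinates. These features are Bellman complete, with $B\le2n^{11q}$.

Within a lock, consider the three functions
$$1,\qquad\langle y^-,F_{g-1}\rangle,\qquad\langle y,F_g\rangle ,$$
extended by zero to the other lock. They take values in $[-1,1]$. At the final level, use $1$, the indicator of success, and $0$ instead.

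Up to a constant normalization, these six functions form $\phi^\star$, which is an unknown linear image of the known features. The quantity $w$ is a linear combination of them. So (1) and (2) show that $\phi^\star$ is Bellman complete.

For a lock $X$ and $j\in[3]$, define task $(X,j)$ as follows.

- In lock $X$, it pays the $j$-th function at every level before the last.
- At the final level of lock $X$, it pays one if $j=1$, and zero otherwise.
- In the other lock, it pays only for success.

Before the final level, the rewards are the six functions themselves. Within each lock, the last two functions take the values $(0,0)$, $(1/4,0)$ and $(0,1/(4N))$ on $\mathcal Z_{g,l}$. So a linear combination bounded by one has coefficients $O(N)$. At the final level, each non-zero function is a reward or a difference of two rewards. Hence Assumption 2.2 holds with $D=O(N)$.

Assumption 2.3 holds with a polynomial-time oracle and $\mathsf C=O(d\log B)$. For large $n$ we have $\log B\le n$. Theorem 2 now gives the first claim, with an exponent that does not depend on $q$.

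For the second claim, take a learner for task $(X,j)$, and fix lock $X$. We build a polynomial-size learner for the other lock by simulating the episodes in lock $X$.

To keep this simulation efficient, replace lock $X$ by its environment $\mathcal H_R$ only where the two agree, and handle the remaining draws as follows. In advance, draw $n^{q/4}H$ independent lists from each of the four laws of each key of lock $X$. These lists have polynomial total size and are independent of the other lock. Together with the keys of lock $X$, they determine all of its transitions and rewards, up to coin flips. They can therefore be supplied to the circuit as advice.

By Appendix A.1, for every choice of this advice the output policy has expected value $o(1)$ in the other lock. A $1/100$-optimal policy must have value at least $1/32-2/100>0$ there, since that lock is entered with probability $1/2$. Markov's inequality completes the proof. ∎
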